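# K-means with r-Point Local Optimality Guarantees at Near-Linear Cost per Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering is $r$-point locally optimal if no simultaneous reassignment of at most $r$ points lowers its loss. For $r=1$, this can be guaranteed at the per-iteration cost of the K-means algorithm. For $r=2$, the best known worst-case cost is quadratic in the number $N$ of points, and the neighborhood grows like $N^r$. We give a deterministic modification of the K-means algorithm that converges to an $r$-point locally optimal solution on every data set. With $K$ clusters in dimension $d$, each iteration costs as much as $(rKd\log N)^{O(r)}$ ordinary iterations, which is near-linear in $N$ for every fixed $r$. The result extends to weighted points and to Bregman divergences of bounded condition number. The algorithm must be allowed to leave the neighborhood: we prove that, under a standard assumption of parameterized complexity, no comparable time bound is possible for deciding whether a given clustering is $r$-point locally optimal. We also prove that the exponents of both $K$ and $d$ must grow with $r$.

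## 1. Introduction

The K-means problem is NP-hard (Aloise et al., 2009), and it is usually approached with the K-means algorithm of Lloyd (1982). Li, Metel and Takeda (2025) showed that this algorithm can stop at a solution that is not locally optimal. They added a step which ensures that no single reassignment improves the output, a property they call D-local optimality. Their step costs no more than an ordinary iteration.

Single reassignments form a small neighborhood. Lyu, Xiao and Jia (2026) introduced $r$-point local optimality, which runs from D-local optimality at $r=1$ to global optimality at $r=N$, and found that $r=2$ already lowers the loss on real data. Their search for $r=2$ is near-linear for i.i.d. samples under additional assumptions, but quadratic in the worst case. For larger $r$, enumeration examines about $(NK)^r$ assignments. This leads to the following question.

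> *Can the K-means algorithm guarantee $r$-point local optimality for every fixed $r$, while its iterations remain near-linear in the number of points?*

We show that it can, although the guarantee cannot be checked at that cost. Reassignments that nearly break even are what make the neighborhood hard to search. If there are many of them, however, then many pull a center in a common direction. Their combined cost grows linearly with their number, while the gain from moving the center grows quadratically. So either there are few candidates to examine, or there is an easily found solution that is at least as good as the one being sought.

**Our contribution**

- We give a procedure that returns a clustering at least as good as every clustering within $r$ reassignments of its input (Theorem 4.2). For unit weights and squared Euclidean distance, it takes time $N(rKd\log N)^{O(r)}$. It makes no assumption on the distribution, spread or cluster sizes of the data. It yields a modified K-means algorithm with $r$-point local optimality guarantees (Theorem 4.3).
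- We show that verifying $r$-point local optimality is much harder, even for $K=2$. For $r=2$ it is as hard as the closest pair problem. For general $r$, no running time $d^{\gamma(r)}N^{O(1)}$ is possible unless Clique has a randomized fixed-parameter algorithm (Theorem 3.1).
- We show that the form of our bound is necessary. Even when the improved clustering may lie anywhere, the problem is W[1]-hard in $r$, both for $K=2$ and for $d=5$ (Theorem 4.4).

**Notation** We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $\operatorname{co}(X)$ for the convex hull of $X$. Logarithms are binary. Running times count arithmetic operations and comparisons. The symbols $\alpha,\alpha',\gamma,c$ in complexity statements denote computable functions.

## 2. Preliminaries

### 2.1 Problem Formulation

We are given points $X=(x_n)_{n\in[N]}$ in $\mathbb R^d$, not necessarily distinct, and an integer $2\le K<N$. The points have weights $w_n$, scaled so that $w_n\ge1$, with total $W$.

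An assignment is a matrix $P\in\{0,1\}^{K\times N}$ with unit column sums. Empty clusters are allowed. For centers $C=(c_1,\dots,c_K)\in\operatorname{co}(X)^K$, define

$$f(P,C)=\sum_{k,n}p_{k,n}w_nD(x_n,c_k),\qquad F(P)=\min_Cf(P,C),\qquad H(C)=\min_Pf(P,C).$$

We call $F(P)$ the loss of $P$. Let $\operatorname{Near}(C)$ assign each point to a center minimizing $D$, with ties going to the lowest index. Then $F(\operatorname{Near}(C))\le H(C)$.

One evaluation of $D$ takes time $O(\Gamma)$, where $\Gamma\ge d$. A K-means iteration therefore takes time $O(NK\Gamma)$.

### 2.2 Bregman Divergences

Let $D(x,c)=\phi(x)-\phi(c)-\langle x-c,\nabla\phi(c)\rangle$. We assume that $\phi$ is twice continuously differentiable near $\operatorname{co}(X)$ and that, after scaling,

$$2I\preceq\nabla^2\phi\preceq2\kappa I\quad\text{on }\operatorname{co}(X)$$

for a known integer $\kappa\ge1$. This is a form of the similarity condition of Ackermann, Blömer and Sohler (2010).

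The squared Euclidean distance has $\kappa=1$, as does the squared Mahalanobis distance after a linear change of variables. For the KL and Itakura–Saito divergences, $\kappa$ can be taken to be the ratio of the largest to the smallest coordinate and its square, respectively, rounded up.

Since $\nabla_cD(x,c)=-\nabla^2\phi(c)(x-c)$, all $x,c,c'\in\operatorname{co}(X)$ satisfy

$$\|x-c\|^2\le D(x,c)\le\kappa\|x-c\|^2,\tag{1}$$

$$|D(x,c')-D(x,c)|\le2\kappa\|c'-c\|\,\big(\|x-c\|+\|c'-c\|\big).\tag{2}$$

If a set of points has total weight $s$ and weighted mean $z$, then (Banerjee et al., 2005)

$$\sum wD(x,c)=\sum wD(x,z)+sD(z,c).\tag{3}$$

In particular, the mean of a cluster is its optimal center. The center of an empty cluster is taken to be $x_1$.

### 2.3 Local Optimality Conditions

Let $\mathcal N_r(P)$ be the set of assignments that differ from $P$ on at most $r$ points.

**Definition 2.1** (r-local; Lyu et al., 2026). An assignment $P$ is *$r$-local* if $F(P)\le F(Q)$ for all $Q\in\mathcal N_r(P)$.

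For $r=1$ this is D-local optimality, which is also the stopping condition of Hartigan's method (Hartigan and Wong, 1979; Telgarsky and Vattani, 2010).

The definition also gives an explicit radius of optimality in the continuous relaxation studied by Li et al. (2025). The fractional assignments $\tilde P$ with $\|\tilde P-P\|_1\le2r$ form a polytope with laminar constraints, so its vertices belong to $\mathcal N_r(P)$. Since $F$ is concave, $P$ is $r$-local exactly when it minimizes $F$ over this polytope.

## 3. Verifying r-Local Optimality

### 3.1 Hardness of Verification

The methods of Li et al. (2025) and Lyu et al. (2026) decide whether the current solution has a better neighbor. The following theorem, proved in Appendix B, shows that this approach cannot answer our question.

**Theorem 3.1.** *Let $K=2$, with unit weights and squared Euclidean distance.*

1. *Deciding whether two of $n$ vectors in $\{0,1\}^p$ lie within a given Hamming distance reduces, in time $O((n+p)p)$, to deciding whether a D-local assignment is 2-local, with $N=O(n+p)$ and $d=O(p)$.*
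2. *Suppose that $r$-local optimality can be decided in time $\alpha(r)\,d^{\gamma(r)}N^{c(r)}$. Then Multicolored Clique with $k$ colors and $n$ vertices has a randomized algorithm with running time $\alpha'(k)\,n^{3c(r)+O(1)}$, where $r=\binom k2$.*

Under the Orthogonal Vectors Hypothesis, for every $\epsilon>0$ the problem in part 1 has no $O(n^{2-\epsilon})$ algorithm in some polylogarithmic dimension (Karthik and Manurangsi, 2019, Theorem 4.3). Multicolored Clique is W[1]-hard (Cygan et al., 2015). So in part 2 the exponent of $N$ is not expected to be bounded, however large the exponent of $d$ is allowed to be.

### 3.2 Previous Research on Local Optimality

Lyu et al. (2026) screen out points that cannot take part in an improving pair and search the remaining pairs. For fixed $K$ and $d$, they show that $O(\log N)$ points remain in probability. This requires samples from a bounded density of bounded support or from a Gaussian mixture, and clusters of linear size. They also show that all $N$ points can remain in the worst case.

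The neighborhood can be bypassed by computing a global optimum in time $O(N^{Kd+1})$ (Inaba, Katoh and Imai, 1994). That problem is W[1]-hard in $K$ for $d=3$, and in $d$ for $K=2$ (Bai, Fomin and Xu, 2026).

A local search that may return an improvement from outside its neighborhood is called *permissive* (Marx and Schlotter, 2011). Gaspers et al. (2012) showed for vertex cover that this freedom can reduce complexity. In the same setting, Komusiewicz and Morawietz (2026) asked for parameters $\ell$ such that permissive search runs in time $\ell^{\gamma(r)}n^{O(1)}$ while strict search does not. Theorems 3.1 and 4.2 give such a separation for 2-means, with $\ell=d$.

## 4. r-Locally-Optimal K-means Algorithm

The proofs of Lemma 4.1 and Theorems 4.2 and 4.3 are in Appendix A.

### 4.1 Candidate Moves and Trial Centers

We use the parameters

$$A=5\kappa r^2,\qquad p_3=20Ad,\qquad m=2p_3,\qquad p_2=14\kappa mAd,\qquad M=(2d+r)p_2.$$

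Fix an assignment $P$, with cluster weights $s_k$ and centers $C$. A *move* $e=(x,a\to b)$ takes a point $x$ of weight $w$ from its cluster $a$ to another cluster $b$. Its cost at the fixed centers is

$$g(e)=w\big(D(x,c_b)-D(x,c_a)\big).$$

We divide the moves into three types, and the last two types into ordered classes.

**Type I: $w>s_a/m$.** The point is a substantial part of the cluster it leaves.

**Type II: $w\le s_a/m$ and $w>s_b/m$.** The point is substantial only for the cluster it joins. Its *pivot* is $a$, and
$$\operatorname{size}(e)=\sqrt w\,\|x-c_a\|.$$
A class consists of the moves with the same $a$, $b$ and $\lfloor\log w\rfloor$. It is ordered by decreasing size.

**Type III: $w\le\min(s_a,s_b)/m$.** Here
$$\operatorname{size}(e)=\max_{k\in\{a,b\}}\frac{w\|x-c_k\|}{\sqrt{s_k}},$$
and the *pivot* is a maximizing $k$. Put $\tau_{ab}=48\kappa d\sqrt W\,\|c_a-c_b\|$. The moves with the same $a$, $b$ and pivot are divided as follows.

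- Those of size at least $\tau_{ab}$ form the *top class*, ordered by decreasing size.
- For each integer $j\ge0$, those with size in $[2^{-j-1}\tau_{ab},\,2^{-j}\tau_{ab})$ form a *lower class*, ordered by increasing cost $g$.

A *group* is a set $J$ of $p_2$ moves from a type II class, or of $p_3$ moves from a type III class, that is aligned in the following sense. If $k$ is the pivot, there are a coordinate $i$ and a common sign such that

$$\pm(x-c_k)_i\ge\|x-c_k\|/\sqrt d\qquad\text{for every point }x\text{ moved by }J.$$

Each vector satisfies this for at least one of the $2d$ signed coordinates. Hence any $M$ moves of a class contain $r+1$ disjoint groups, which can be extracted greedily.

A group $J$ defines *trial centers* $C^J$, obtained from $C$ by changing one center.

- For type II, replace $c_b$ by the weighted mean of the points of $J$.
- For type III, replace the pivot's center by the mean of the pivot cluster after the moves of $J$ have been applied to $P$.

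**Function 1: SHORTLIST$(P)$**

1. Let $\mathcal M$ be the set of type I moves, and let $\mathcal T=\{C\}$.
2. For each class, add its first $M$ moves to $\mathcal M$, or all its moves if it has fewer.
3. For each class with at least $M$ moves, extract $r+1$ disjoint groups $J$ from the first $M$. Add each $C^J$ to $\mathcal T$.
4. Return $(\mathcal M,\mathcal T)$.

**Lemma 4.1.** *Let $Q\in\mathcal N_r(P)$ with $Q\ne P$. Then $\mathcal M$ contains one of the moves that turn $P$ into $Q$, or some $C'\in\mathcal T$ satisfies $H(C')\le F(Q)$.*

### 4.2 Modification to the K-means Algorithm

Lemma 4.1 leads to a search tree of depth $r$. The parameters above keep their values throughout the recursion.

**Function 2: SEARCH$(P,t)$**

1. If $t=0$, return $P$.
2. Compute $(\mathcal M,\mathcal T)=\text{SHORTLIST}(P)$.
3. Return an assignment of least loss among:
   - $P$ itself;
   - $\operatorname{Near}(C')$ for $C'\in\mathcal T$;
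   - SEARCH$(P+e,\,t-1)$ for $e\in\mathcal M$, where $P+e$ is $P$ with the move $e$ applied.

**Algorithm 1: r-LO-K-means**

1. Start from any assignment $P$.
2. Let $C$ be the centers of $P$, and set $P'=\operatorname{Near}(C)$.
3. If $F(P')\ge F(P)$, set $P'=\text{SEARCH}(P,r)$. **(New step)**
4. If $F(P')<F(P)$, set $P=P'$ and go to step 2. Otherwise return $P$.

### 4.3 Computational Complexity Analysis

**Theorem 4.2.** *For every assignment $P$ and every $r\ge1$, SEARCH$(P,r)$ returns an assignment $P'$ with*

$$F(P')\le\min_{Q\in\mathcal N_r(P)}F(Q).$$

*It is deterministic and runs in time $NK\Gamma\cdot(rKd\kappa\log W)^{O(r)}$.*

**Theorem 4.3.** *Algorithm 1 stops after finitely many iterations and returns an $r$-local assignment. Each iteration takes time $NK\Gamma\cdot(rKd\kappa\log W)^{O(r)}$.*

For fixed $r,K,d,\kappa$ and polynomially bounded weights, the overhead over a K-means iteration is polylogarithmic. If $K,d,\kappa$ and $\log W$ are polylogarithmic in $N$, the overhead is still $N^{o(1)}$ for every $r=o(\log N/\log\log N)$.

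As in Li et al. (2025), the bound is per iteration. A polynomial bound on the number of iterations is not to be expected, because finding a D-local solution is already PLS-hard (Manthey et al., 2024).

The usual relaxation (Orlin, Punnen and Schulz, 2004) does give a total bound. Start from $P_0$, and in steps 3 and 4 count $P'$ as an improvement only if $F(P')<(1-\epsilon)F(P)$. If $\min F>0$, the algorithm stops within $1+O(\epsilon^{-1}\log(F(P_0)/\min F))$ iterations. By Theorem 4.2, no reassignment of $r$ points then lowers the loss by more than a fraction $\epsilon$.

### 4.4 Dependence on K and d

Call an algorithm an *$r$-improver* if, whenever its input $P$ is not $r$-local, it returns some assignment of lower loss. SEARCH is an $r$-improver. The next theorem is proved in Appendix B.

**Theorem 4.4.** *Let $D$ be the squared Euclidean distance.*

1. *An $r$-improver for $K=2$ and unit weights with running time $\alpha(r)(Nd)^{c(r)}$ solves $k$-Independent Set on $n$ vertices in time $\alpha'(k)\,n^{O(c(k+1))}$.*
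2. *An $r$-improver for $d=5$ and polynomially bounded weights with running time $\alpha(r)(NK)^{O(1)}$ solves $k$-Biclique in time $\alpha'(k)\,n^{O(1)}$.*

Both problems are W[1]-hard (Cygan et al., 2015; Lin, 2018). Thus, unless FPT $=$ W[1], an $r$-improver with a bounded exponent of $N$ must have exponents of $K$ and of $d$ that both grow with $r$. Part 1 is the K-means counterpart of a lower bound of Garvardt et al. (2024) for Max $c$-Cut.

## 5. Conclusion

Every fixed level of the $r$-point hierarchy can be guaranteed with iterations that are near-linear in the number of points, on all data sets. This is possible only because the algorithm may leave the neighborhood, since verifying the same property is intractable under standard assumptions.

Our contribution is theoretical. The polynomials in $r,K,d$ and $\kappa$ have not been optimized, and we report no experiments. It remains open whether the logarithmic factors can be removed, and whether the dependence on $\kappa$ can be avoided for the KL divergence.

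## References

- Ackermann, M. R., Blömer, J., and Sohler, C. Clustering for metric and nonmetric distance measures. *ACM Transactions on Algorithms*, 2010.
- Aloise, D., Deshpande, A., Hansen, P., and Popat, P. NP-hardness of Euclidean sum-of-squares clustering. *Machine Learning*, 2009.
- Bai, T., Fomin, F., and Xu, X. Exact Euclidean k-means: Faster in the plane, hard beyond it. arXiv:2612.26377, 2026.
- Banerjee, A., Merugu, S., Dhillon, I. S., and Ghosh, J. Clustering with Bregman divergences. *JMLR*, 2005.
- Cafure, A. and Matera, G. Improved explicit estimates on the number of solutions of equations over a finite field. *Finite Fields and Their Applications*, 2006.
- Cohen-Addad, V., de Mesmay, A., Rotenberg, E., and Roytman, A. The bane of low-dimensionality clustering. *SODA*, 2018.
- Cygan, M., et al. *Parameterized Algorithms*. Springer, 2015.
- Garvardt, J., Grüttemeier, N., Komusiewicz, C., and Morawietz, N. Parameterized local search for Max c-Cut. arXiv:2409.13380, 2024.
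- Gaspers, S., Kim, E. J., Ordyniak, S., Saurabh, S., and Szeider, S. Don't be strict in local search! *AAAI*, 2012.
- Hartigan, J. A. and Wong, M. A. Algorithm AS 136: A k-means clustering algorithm. *Applied Statistics*, 1979.
- Inaba, M., Katoh, N., and Imai, H. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. *SoCG*, 1994.
- Karthik C. S. and Manurangsi, P. On closest pair in Euclidean metric: Monochromatic is as hard as bichromatic. *ITCS*, 2019. arXiv:1812.00901.
- Komusiewicz, C. and Morawietz, N. Parameterized local search for vertex cover: When only the search radius is crucial. arXiv:2605.07941, 2026.
- Lang, S. and Weil, A. Number of points of varieties in finite fields. *American Journal of Mathematics*, 1954.
- Li, M., Metel, M. R., and Takeda, A. Modified K-means algorithm with local optimality guarantees. *ICML*, 2025. arXiv:2506.06990.
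- Lin, B. The parameterized complexity of the k-biclique problem. *Journal of the ACM*, 2018.
- Lloyd, S. Least squares quantization in PCM. *IEEE Transactions on Information Theory*, 1982.
- Lyu, W., Xiao, X., and Jia, Y. Two-point local optimality in k-means via boundary-point screening. arXiv:2610.06182, 2026.
- Manthey, B., Morawietz, N., van Rhijn, J., and Sommer, F. Complexity of local search for Euclidean clustering problems. *ISAAC*, 2024.
- Marx, D. and Schlotter, I. Stable assignment with couples: Parameterized complexity and local search. *Discrete Optimization*, 2011.
- Orlin, J. B., Punnen, A. P., and Schulz, A. S. Approximate local search in combinatorial optimization. *SIAM Journal on Computing*, 2004.
- Telgarsky, M. and Vattani, A. Hartigan's method: k-means clustering without Voronoi. *AISTATS*, 2010.

## Appendix A. Proofs of the Algorithmic Results

### A.1 Proof of Lemma 4.1

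Let $S$ be the set of moves that turn $P$ into $Q$. Suppose, for a contradiction, that $S\cap\mathcal M=\emptyset$ and that

$$H(C')>F(Q)\qquad\text{for all }C'\in\mathcal T.\tag{4}$$

Every move of $S$ then has type II or III. Let $e=(y,a\to b)$ be a move of $S$ of largest size, and call this size $\sigma$.

**Step 1: a lower bound on $F(Q)$.** Let $Q_1$ be obtained from $P$ by applying only the type III moves of $S$. Let $Q_0$ be $Q_1$ with the points of the type II moves of $S$ deleted from the data. For $j\in\{0,1\}$, write $s_k^j$ and $c_k^j$ for the weight and mean of cluster $k$ in $Q_j$.

If $s_k=0$, cluster $k$ is empty in both $Q_0$ and $Q_1$. Otherwise, let $r_k$ be the number of moves of $S$ entering or leaving $k$. Then $r_k\le r$ and $\sum_kr_k\le2r$. Cluster $k$ of $Q_j$ differs from that of $P$ in at most $r_k$ points, and each of them satisfies

$$w\le s_k/m,\qquad w\|x-c_k\|\le\sigma\sqrt{s_k}.\tag{5}$$

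For a type II move leaving $k$, the second inequality follows from $\sqrt w\le\sqrt{s_k}$.

Since $m\ge2r$, we have $s_k^j\in[s_k/2,\,3s_k/2]$. The vector $s_k^j(c_k^j-c_k)$ is the signed sum of $w(x-c_k)$ over these points. By (5) and (1),

$$\sqrt{s_k}\,\|c_k^j-c_k\|\le2r\sigma,\qquad s_k^0D(c_k^0,c_k)\le2\kappa r_k^2\sigma^2.\tag{6}$$

Now (3) gives $F(Q_0)\ge f(Q_0,C)-4\kappa r^2\sigma^2$. Each deleted point contributes at most $\kappa\sigma^2$ to $f(Q_1,C)$. Therefore

$$F(Q_0)\ge f(Q_1,C)-A\sigma^2.$$

Each cluster of $Q$ contains the corresponding cluster of $Q_0$, so $F(Q)\ge F(Q_0)$. We can say more if $e$ has type II and $s_b>0$. Let $z$ be the center of cluster $b$ in $Q$. By (3) and (1), $F(Q)-F(Q_0)$ is at least

$$s_b^0\|c_b^0-z\|^2+w_y\|y-z\|^2\ \ge\ \frac{\|y-c_b^0\|^2}{1/s_b^0+1/w_y}\ \ge\ \frac{s_b\|y-c_b^0\|^2}{m+2}.$$

Let $\mu$ be the last expression in this case, and let $\mu=0$ otherwise. We have shown that

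$$F(Q)\ge f(Q_1,C)-A\sigma^2+\mu.\tag{7}$$

**Step 2: consequences of (4).** Since $F(Q)<H(C)\le f(Q_1,C)$, inequality (7) gives

$$\mu<A\sigma^2.\tag{8}$$

If $e$ has type III, undoing it in $Q_1$ shows that $H(C)\le f(Q_1,C)-g(e)$. Hence

$$g(e)<A\sigma^2.\tag{9}$$

As $e\notin\mathcal M$, its class has $M$ moves that precede it. The moves of one class involve distinct points, and $S$ involves at most $r$ points. So one of the $r+1$ groups of this class, say $J$, involves no point moved by $S$.

We will construct an assignment $Q'$ with

$$f(Q',C^J)\le f(Q_1,C)-A\sigma^2.\tag{10}$$

By (7), this gives $H(C^J)\le F(Q)$, contradicting (4).

**Step 3: $e$ has type III.** Let $k$ be the pivot, and put $Z=\sum_{e'\in J}\operatorname{size}(e')$. All moves of $J$ have size at least $\sigma/2$, so

$$\sigma\le2Z/p_3.\tag{11}$$

We first bound the cost of $J$. In a lower class, each $e'\in J$ has $g(e')\le g(e)<A\sigma^2$ by (9). In the top class, put $\Delta=\|c_a-c_b\|$. Then $\Delta\le\operatorname{size}(e')/(48\kappa d\sqrt W)$, and (2) gives

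$$g(e')\le2\kappa w\Delta\big(\|x-c_k\|+\Delta\big)\le2\kappa\sqrt W\Delta\operatorname{size}(e')+2\kappa W\Delta^2\le\frac{\operatorname{size}(e')^2}{12d}.$$

In both cases,

$$\sum_{e'\in J}g(e')\le p_3A\sigma^2+\frac{Z^2}{12d}.\tag{12}$$

Next we bound the gain from moving the center. Let $P_J$ be $P$ with $J$ applied. Let $s'$ and $c'$ be the weight and mean of cluster $k$ in $P_J$, and put $v=c'-c_k$. Since $m=2p_3$, we have $s'\in[s_k/2,\,3s_k/2]$. Also $s'v=\pm\sum_Jw(x-c_k)$. Alignment and the triangle inequality give

$$Z\sqrt{s_k/d}\le\|s'v\|\le Z\sqrt{s_k}.$$

Thus $\|v\|\le2Z/\sqrt{s_k}$. By (3) and (1),

$$f(P_J,C^J)-f(P_J,C)=-s'D(c',c_k)\le-\frac{\|s'v\|^2}{s'}\le-\frac{2Z^2}{3d}.$$

Let $Q'$ be $Q_1$ with $J$ applied. Cluster $k$ of $Q'$ differs from that of $P_J$ in at most $r$ points, all satisfying (5). By (2), each of them changes the preceding difference by at most

$$2\kappa\Big(\sigma\sqrt{s_k}\,\|v\|+\frac{s_k}{m}\|v\|^2\Big)\le4\kappa\sigma Z+\frac{8\kappa Z^2}{m}.$$

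Moreover, $f(Q',C)=f(Q_1,C)+\sum_Jg(e')$. Using (12) and then (11),

$$\begin{aligned}
f(Q',C^J)-f(Q_1,C)+A\sigma^2
&\le-\frac{7Z^2}{12d}+(p_3+1)A\sigma^2+4\kappa r\sigma Z+\frac{8\kappa rZ^2}{m}\\
&\le Z^2\Big(-\frac7{12d}+\frac{8A+12\kappa r}{p_3}\Big).
\end{aligned}$$

Since $8A+12\kappa r\le11A$ and $p_3=20Ad$, the right side is nonpositive. This proves (10).

**Step 4: $e$ has type II.** The points of $J$ have weights in an interval $[w_0,2w_0)$, and their moves have size at least $\sigma$. Let $w_J$ be their total weight and $z$ their mean. By (1) and alignment,

$$w_JD(z,c_a)\ge\frac{\big\|\sum_Jw(x-c_a)\big\|^2}{w_J}\ge\frac{(p_2\sqrt{w_0}\,\sigma)^2}{2p_2w_0\,d}=\frac{p_2\sigma^2}{2d}=7\kappa mA\sigma^2.$$

Obtain $Q'$ from $Q_1$ by moving all of cluster $b$ to cluster $a$, and then moving the points of $J$ to $b$. By (3),

$$f(Q',C^J)=f(Q_1,C)-w_JD(z,c_a)+E.$$

Here $E=0$ if $s_b=0$. Otherwise,

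$$E=s_b^1\big(D(c_b^1,c_a)-D(c_b^1,c_b)\big)\le\tfrac32\kappa s_b\|c_b^1-c_a\|^2.$$

Apply the triangle inequality along $c_b^1,\ c_b,\ c_b^0,\ y,\ c_a$. Using (6), (8) and $s_b<mw_y$, we get

$$\sqrt{s_b}\,\|c_b^1-c_a\|\le\big(4r+\sqrt{(m+2)A}+\sqrt m\big)\sigma\le2\sqrt{mA}\,\sigma,$$

where the last step uses $m\ge200r^2$ and $A\ge5$. Therefore $E\le6\kappa mA\sigma^2$, and

$$f(Q',C^J)\le f(Q_1,C)-\kappa mA\sigma^2.$$

This proves (10) and completes the proof. ∎

### A.2 Proofs of Theorems 4.2 and 4.3

**Correctness of SEARCH.** We show by induction on $t\le r$ that SEARCH$(P,t)$ returns an assignment of loss at most $F(Q)$ for each $Q\in\mathcal N_t(P)$. This is clear if $Q=P$, which covers $t=0$.

Otherwise, apply Lemma 4.1. If $H(C')\le F(Q)$ for some $C'\in\mathcal T$, the candidate $\operatorname{Near}(C')$ suffices. If $\mathcal M$ contains a move $e$ leading to $Q$, then $Q\in\mathcal N_{t-1}(P+e)$, and the induction hypothesis applies.

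**Number of candidates.** A cluster has fewer than $m$ points of weight greater than $s_a/m$. So there are at most $mK^2$ type I moves.

Each pair $(a,b)$ has at most $1+\log W$ type II classes.

For type III, every point is at distance at least $\|c_a-c_b\|/2$ from one of the two centers. Since $w\ge1$, every move has size at least

$$\frac{\|c_a-c_b\|}{2\sqrt W}=\frac{\tau_{ab}}{96\kappa dW}.$$

Hence each pair has $O(\log(\kappa dW))$ non-empty type III classes. If $c_a=c_b$, only top classes occur.

It follows that $|\mathcal M|$ and $|\mathcal T|$ are at most $B=(rKd\kappa\log W)^{O(1)}$.

**Running time.** All costs, sizes and classes are computed in time $NK\Gamma\cdot B^{O(1)}$. The same bound covers selecting the first $M$ moves of each class, extracting the groups, and running one K-means iteration for each element of $\mathcal T$. The search tree has at most $(B+1)^r$ nodes. This proves Theorem 4.2.

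**Convergence.** The loss strictly decreases in every iteration of Algorithm 1 except the last, and there are finitely many assignments. In the last iteration,

$$F(P)\le F(\text{SEARCH}(P,r))\le\min_{Q\in\mathcal N_r(P)}F(Q).$$

So the output is $r$-local. This proves Theorem 4.3. ∎

## Appendix B. Proofs of the Lower Bounds

Throughout this appendix, $D$ is the squared Euclidean distance. All constructed numbers are rational.

### B.1 Supporting Lemmas

Given $y_1,\dots,y_I\in\mathbb Z^p$ and $b_1,\dots,b_I\in\mathbb Z$, define

$$\Phi(S)=\sum_{i\in S}b_i+\Big\|\sum_{i\in S}y_i\Big\|^2+|S|^2\qquad(S\subseteq[I]).$$

Let $Y=\max_i\max(1,\|y_i\|^2,|b_i|)$.

**Lemma B.1.** *For an integer $R\ge1$, put $L=\max(2I,50R^2Y)$. One can construct $2L$ unit-weight points in $\mathbb R^{p+1}$, including points $x_1,\dots,x_I$, and an assignment $P$ to two clusters, with the following properties.*

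1. *For $|S|\le R$, moving $\{x_i:i\in S\}$ lowers the loss if $\Phi(S)>0$ and raises it if $\Phi(S)<0$.*
2. *Every other reassignment of at most $R$ points raises the loss.*
3. *If $R\ge I$, some global optimum differs from $P$ only on $x_1,\dots,x_I$.*

*Proof.* Put
$$x_i=\Big(\frac{b_i}{2L},\,y_i\Big),\qquad z_+=(1,0),\qquad z_-=-\frac{Lz_++\sum_ix_i}{L-I}.$$
Cluster 1 consists of the $x_i$ and $L-I$ copies of $z_-$. Cluster 2 consists of $L$ copies of $z_+$. The means are $-z_+$ and $z_+$. The first coordinate of $z_-$ is at most $-1$, and every point has norm at most $4\sqrt Y$.

Consider a reassignment of at most $R$ points. Let $t$ be the net number moved from cluster 1 to cluster 2, and let $z$ be their signed sum, with first coordinate $z_0$. Since the data have mean zero, the new loss is a constant minus $2L\|Lz_++z\|^2/(L^2-t^2)$. The decrease in loss therefore has the sign of

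$$2Lz_0+\|z\|^2+t^2.$$

When $\{x_i:i\in S\}$ is moved, this equals $\Phi(S)+\big(\sum_Sb_i/(2L)\big)^2$. The last term lies in $[0,1)$ and $\Phi(S)$ is an integer, which proves part 1.

If a copy of $z_\pm$ is moved, the expression is at most $-2L+RY+16R^2Y+R^2<0$. This proves part 2.

For part 3, some global optimum keeps identical points together, as one sees by applying $\operatorname{Near}$ to optimal centers. Placing $z_-$ and $z_+$ in the same cluster costs at least $4L/3$. On the other hand,
$$F(P)\le\sum_i\|x_i-z_-\|^2\le64IY<4L/3.$$
So this optimum separates $z_-$ from $z_+$, and it has the required form after relabeling. ∎

Karthik and Manurangsi (2019) used two cosets of a Reed–Solomon code to force a closest pair to be bichromatic. We need a version with $r$ cosets.

We use the theorem of Lang and Weil (1954). An absolutely irreducible affine variety over $\mathbb F_q$ of dimension $\ell$ has $q^\ell+O(q^{\ell-1/2})$ rational points. The implied constant depends only on the degree and the ambient dimension, and it is effective (Cafure and Matera, 2006).

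**Lemma B.2.** *There is a computable $q_0(r,h)>\max(r,h)$ such that the following holds for every prime $q\ge q_0(r,h)$. For $i\in[r]$, let $\pi_i\in\mathbb F_q[T]$ be independent uniformly random polynomials with leading term $iT^h$. With probability at least $\frac12(h!)^{-\binom r2}$, every difference $\pi_i-\pi_j$ with $i\ne j$ has $h$ distinct roots in $\mathbb F_q$.*

*Proof.* Take as variables the $rh$ lower coefficients and $t_{ijl}$ for $i<j$ and $l\in[h]$. Let $V$ be the variety defined by equating coefficients in

$$\pi_i-\pi_j=(i-j)\prod_{l=1}^h(T-t_{ijl}).$$

It contains the rational point given by $\pi_i=i\prod_l(T-l)$ and $t_{ijl}=l$. At this point, the Jacobian with respect to the $t$-variables is block diagonal. Its blocks are invertible because the roots are distinct. So $V$ is smooth of dimension $rh$ at this point.

The unique geometric component through the point is fixed by Frobenius, and hence is defined over $\mathbb F_q$. By Bézout's inequality, its degree is bounded in terms of $r$ and $h$. It therefore has $(1-O(q^{-1/2}))q^{rh}$ rational points.

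At most $(h!)^{\binom r2}$ of these points lie over any tuple $(\pi_i)$. Only $O(q^{rh-1})$ tuples have a difference with zero discriminant. The claim follows for large $q$. ∎

### B.2 Proof of Theorem 3.1

**Part 1.** Let $\theta\le p$ be the distance threshold. Write the vectors with entries $\pm1$ and append ones, obtaining $y_i\in\{\pm1\}^{p'}$ with $p'=2p+1$. Put $b_i=2\theta-2p'-1$. If $\operatorname{ham}(i,j)$ is the Hamming distance, then

$$\Phi(\{i\})=2\theta-p'<0,\qquad\Phi(\{i,j\})=4\theta+2-4\operatorname{ham}(i,j).$$

Apply Lemma B.1 with $R=2$ and $Y=O(p)$. The assignment $P$ is D-local, and it is 2-local exactly when no two vectors lie within distance $\theta$.

**Part 2.** Let the graph have vertex set $[n]$, divided into $k\ge3$ color classes. Put $r=\binom k2$ and $h=\max(2,\lceil\gamma(r)\rceil)$. Let $q$ be the least prime that is at least $\max(q_0(r,h),n^{2/h})$.

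Number the pairs of color classes by $[r]$, and call the number of its pair the *type* of an edge. Independently for each $i\in[r]$, choose a uniformly random injection from the edges of type $i$ to the polynomials with leading term $iT^h$. This is possible because $q^h\ge n^2$.

For an edge $e$, let $\chi_e\in\{0,1\}^{q^2}$ be the indicator of the graph of its polynomial. For distinct edges, $\langle\chi_e,\chi_{e'}\rangle\le h$, and the inequality is strict if they have the same type.

If $e$ joins vertex $u$ of class $i$ to vertex $v$ of class $j$, let $\ell_e\in\mathbb Z^k$ have entries $u$ and $v$ in positions $i$ and $j$, and zeros elsewhere. With $\Lambda=2r^2n$, put

$$y_e=(\Lambda\chi_e,\ r\ell_e),\qquad b_e=-\Lambda^2\big(q+(r-1)h\big)-(k-1)r^2\|\ell_e\|^2-(r-1).$$

For a set $S$ of $t$ edges with $1\le t\le r$,

$$\begin{aligned}
\Phi(S)={}&\Lambda^2\Big(2\sum_{\{e,e'\}\subseteq S}\langle\chi_e,\chi_{e'}\rangle-t(r-1)h\Big)\\
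&+r^2\Big(\Big\|\sum_S\ell_e\Big\|^2-(k-1)\sum_S\|\ell_e\|^2\Big)+t(t-r+1).
\end{aligned}$$

The first bracket is a nonpositive integer. It vanishes exactly when $t=r$ and all the inner products equal $h$. If it does not vanish, then $\Phi(S)\le-\Lambda^2+2r^4n^2+r<0$.

If it vanishes, $S$ has one edge of each type, so each coordinate of $\sum_S\ell_e$ is a sum of $k-1$ vertex numbers. By Cauchy–Schwarz, the second bracket is then a nonpositive integer. It is zero exactly when $S$ is the edge set of a clique. In that case $\Phi(S)=r>0$, and otherwise $\Phi(S)\le r-r^2<0$.

Apply Lemma B.1 with $R=r$. If there is no multicolored clique, $P$ is always $r$-local. If there is one, the polynomials of its edges are independent and uniform. By Lemma B.2, $P$ then fails to be $r$-local with probability at least $\frac12(h!)^{-\binom r2}$.

Up to factors depending only on $k$, we have $N\le n^3$ and $d\le n^{4/h}$, so $d^{\gamma(r)}\le n^4$. Repeating the reduction $O((h!)^{\binom r2})$ times gives the claimed algorithm. ∎

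### B.3 Proof of Theorem 4.4

In both parts we construct an assignment $P$ that is globally optimal for a negative instance, and is not $r$-local for a positive instance. Comparing the loss of the improver's output with $F(P)$ then decides the instance.

**Part 1.** Given a graph on $[n]$, let $e(U)$ be the number of edges inside $U\subseteq[n]$. For $z\in\{0,1\}$, define

$$\Psi(z,U)=(3z-1)|U|-(2k-1)z-2e(U).$$

This is nonzero except at $(0,\emptyset)$. It is positive only if $z=1$ and $|U|-e(U)\ge k$, in which case $U$ contains an independent set of size $k$. Conversely, $\Psi(1,U)=1$ for every independent set $U$ of size $k$.

View $\Psi$ as a quadratic function of $I=n+1$ binary variables, with linear coefficients $\psi_i$ and pair coefficients $\psi_{ij}$. Use one coordinate for each pair $i<j$. In that coordinate, $y_i$ has entry $1$, $y_j$ has entry $\psi_{ij}-1$, and all other vectors have entry $0$. Put $b_i=2\psi_i-\|y_i\|^2-1$. Then $\Phi=2\Psi$.

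Lemma B.1 with $R=I$ gives the required $P$, with $r=k+1$, $N=O(n^3)$ and $d=O(n^2)$.

**Part 2.** Representing edges by points on boundaries between cells follows the approach of Cohen-Addad et al. (2018). We use two orthogonal circles, so that only $O(k^2)$ points need to move.

*Construction.* Take a bipartite graph with sides $[n]$ and $[n]$, and let $2\le k\le n$. Choose rational unit vectors $o_1,\dots,o_n\in\mathbb R^2$ at mutual distance at least $1/n$. In $\mathbb R^2\times\mathbb R^2\times\mathbb R$, let $u_i=(o_i,0,0)$, $v_j=(0,o_j,0)$ and $\xi=(0,0,1)$. Put

$$\epsilon=\frac1{12n^2},\qquad\delta=\epsilon^2,\qquad\eta=\frac\delta2-\delta^2,\qquad\beta=\frac{k^2-1/2}{2k},\qquad G=G_0n^6,$$

where $G_0$ is a large absolute constant.

The instance has $2n+2k$ pairs of heavy points. Splitting a pair whose two points have weight $w$ and lie at distance $2\rho$ saves $2w\rho^2$. We choose the weights to give the following savings.

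| Pair | Points | Saving |
|---|---|---|
| left vertex $i$ | $u_i\pm\epsilon\xi$ | $G+\delta\deg(i)$ |
| right vertex $j$ | $(1\pm\delta)v_j$ | $G$ |
| dummy $l\in[2k]$ | $(3l\pm\epsilon)\xi$ | $G+\beta\eta$ |

Each edge $ij$ contributes a point of weight 1,
$$x_{ij}=\big((\tfrac12+\tfrac34\delta)o_i,\ \tfrac12o_j,\ 0\big).$$

Let $K=2n+4k$. The assignment $P$ splits every dummy pair, gives each other pair its own cluster, and places $x_{ij}$ with left vertex $i$. Then $F(P)\le2nG+2n+n^2$.

*Structure of an optimum.* Heavy points have weight at least $G/(2\delta)$, and different pairs are at distance at least $1/(2n)$. A cluster meeting two pairs thus costs at least $9n^2G>F(P)$. If no cluster meets two pairs and fewer than $2k$ pairs are split, the loss is at least $(2n+1)G>F(P)$.

So an optimal assignment splits a set $T$ of exactly $2k$ pairs, and each of its clusters consists of one pair or one heavy point, together with edge points.

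For an assignment $Q$ of this form, let $C_T$ be the means of the heavy parts of its clusters. The data have diameter $O(n)$, so (3) gives

$$0\le f(Q,C_T)-F(Q)\le O(n^6)\,\delta/G\le\eta/16.\tag{13}$$

*Cost of an edge point.* The quantity $\|x_{ij}-c\|^2-\|x_{ij}\|^2$ takes the following values.

| $c$ | $u_i$ | $u_i\pm\epsilon\xi$ | $v_j$ | $(1-\delta)v_j$ |
|---|---|---|---|---|
| value | $-3\delta/2$ | $-\delta/2$ | $0$ | $-\delta+\delta^2$ |

It is positive at every other possible center. Thus splitting left vertex $i$ raises the cost of each incident edge point by $\delta$, which cancels the term $\delta\deg(i)$ in its saving. The point $x_{ij}$ prefers the right side exactly when both endpoints are split, and it then gains $\eta$.

Let $T$ contain $t$ vertex pairs, spanning $e(T)$ edges, and let $C_0$ be $C_T$ for the set of all dummies. We obtain

$$H(C_T)=f(P,C_0)-\eta\big(e(T)-t\beta\big).\tag{14}$$

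For $1\le t<2k$, the bound $e(T)\le t^2/4$ gives $e(T)-t\beta\le-1/8$. For $t=2k$, this quantity equals $1/2$ if $T$ spans a $K_{k,k}$, and is at most $-1/2$ otherwise.

*Negative instances.* By (13) and (14), every assignment of the above form with $t\ge1$ has loss greater than $F(P)$. For $t=0$, placing an edge point differently from $P$ raises $f(\cdot,C_0)$ by at least $3\delta/2>\eta/16$. Hence $P$ is globally optimal.

*Positive instances.* Merge the $2k$ dummy pairs, and use the freed clusters to split the $2k$ vertices of a biclique. For right vertices, move the outer point. Then move the $k^2$ edge points of the biclique to the right side. This takes $r=k^2+4k$ reassignments. By (13) and (14), it lowers the loss by at least $\eta/2-\eta/16>0$.

All weights are polynomially bounded in $n$, which completes the proof. ∎
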